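\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[comma]{natbib}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\mS}{\mathcal S}
\newcommand{\mG}{\mathcal G}
\newcommand{\mD}{\mathcal D}
\newcommand{\mB}{\mathcal B}
\newcommand{\mT}{\mathcal T}
\newcommand{\be}{\bm e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{\bf Detecting Asymptotically Perfect Discrimination from Sparse and Dense Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
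Curves can be classified perfectly when the class means differ in a direction that carries no within-class variation. We determine when this can be recognized from $n$ Gaussian curves per class, each observed with noise at $m$ random times. For smoothness $\alpha\ge1$ and $2\le m\le n^{2\alpha-\epsilon}$, let $M_n=(nm^2)^{2\alpha/(4\alpha+1)}$. The minimax boundary for detecting and counting such directions lies at a squared signal of order $1/(M_n\log^2n)$. The Bayes error for a future subject with $M\to\infty$ observations can be estimated uniformly consistently if and only if $M=o(M_n\log^2n)$. The threshold for attaining that error is only $M_n$. Between the two thresholds, the data can show that a nearly perfect classifier exists while every trained classifier is asymptotically a random guess. No eigenvalue spacing or completeness of the eigenfunctions is assumed. The upper bounds use analytic continuation in the order of a roughness penalty, and the lower bounds use a prior that makes the posterior of the covariance factors asymptotically Gaussian.
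\end{abstract}

\section{Introduction}
A classification study has two tasks: to build a rule, and to find out how well the classes can be told apart at all. The second task decides whether further data are worth collecting. In low dimension one usually settles it by building a good rule, for instance by Fisher's linear discriminant analysis (LDA), and estimating its error. For functional data the second task has a special interest, because the smallest possible error may be zero \citep{DH12}. It is also harder, because the training curves are often seen at only a few times each, and no curve in the sample can then be classified well.

To fix ideas, let the curves in class $k=1,\ldots,c$ be Gaussian on $[0,1]$ with mean $\mu_k$ and common covariance $\Gamma_W=\sum_j\lambda_j\phi_j\otimes\phi_j$, where all $\lambda_j>0$. Write $\mS_W$ for the closed span of the $\phi_j$ and $\mS_B$ for the span of the mean differences. \citet{CJ16} stressed that the $\phi_j$ need not be complete. Their sensible functional LDA first extracts the $c'$ directions obtained by projecting $\mS_B$ on $\mS_W^\perp$, which give asymptotically perfect discrimination, and then works inside $\mS_W$. The method has to know whether such directions exist and how many there are. Chen and Jiang decide this by explained variation and cross-validation, without a theoretical guarantee. In one of their longitudinal experiments the decision is wrong in 83 runs out of 100. This raises the question of when any method can make the decision.

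Perfect classification is well understood at the population level, where it amounts to mutual singularity of Gaussian measures \citep{BCT18}. The sampling theory has concentrated on building rules. For example, \citet{DMY17} studied Bayes classifiers, \citet{WI21} obtained exponential convergence, and \citet{WSCL21} found minimax excess risks for discretely observed Gaussian curves. For sparse designs, \citet{YY26a,YY26b} recently obtained minimax rates for functional linear regression and for principal components. To our knowledge, no minimax result is available for detecting perfect classifiability, or for estimating the Bayes error of a denser design, from sparse noisy curves.

The closest work is multivariate. Following a question of \citet{VG18}, \citet{KV18} showed that the error of the best linear rule can be estimated with too few observations to learn the rule, even when the covariance is unknown. Their estimator of degree $k$ has bias of order $k^{-2}$ and a stochastic error bound containing the factor $k^{O(k)}$, and their lower bounds concern a fixed accuracy. They observe whole vectors. In our problem a subject may supply two noisy values, the dimension is infinite, and the estimation noise grows with the number of frequencies retained. A sharp threshold requires a degree of order $\log n$ with no loss from any of these sources.

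We give matching upper and lower bounds for this problem, for all designs from $m=2$ to nearly $m=n^{2\alpha}$. They are expressed through
\begin{equation}\label{eq:Mn}
M_n=(nm^2)^{2\alpha/(4\alpha+1)} .
\end{equation}
The number $c'$ can be recovered down to squared signals of order $1/(M_n\log^2n)$, and no further. The Bayes error can be predicted for subjects with up to $M_n\log^2n$ observations, in order of magnitude, whereas the threshold for attaining it is $M_n$. The gain is analogous to the logarithmic range of extrapolation in the unseen species problem \citep{OSW16}.

Section 2 introduces the quantity to be estimated, and Section 3 constructs its estimator. Section 4 gives the minimax bounds and the detection boundary. Section 5 treats new subjects with more observations, and Section 6 concludes. The assumptions and all proofs are in the appendices.

\section{Method}
We begin with an example that shows where the difficulty lies. Let $\|f\|_W^2=\sum_j\langle f,\phi_j\rangle^2/\lambda_j$ be the squared Mahalanobis norm of $f\in\mS_W$.

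\begin{exmp}\label{ex:1}
Let $\phi_0,\ldots,\phi_p$ be orthonormal and $\Gamma_W=\sum_{l=0}^p\nu_l\,\phi_l\otimes\phi_l$, where
\begin{equation}\label{eq:nodes}
\nu_l=\lambda\sin^2\frac{\pi l}{2p},\qquad w_0=w_p=w/2,\qquad w_l=w\quad(0<l<p).
\end{equation}
Consider two choices of the mean difference:
\[
\text{Case (a): }\delta=\sum_{l\text{ odd}}\sqrt{w_l}\,\phi_l;\qquad\quad
\text{Case (b): }\delta=\sum_{l\text{ even}}\sqrt{w_l}\,\phi_l .
\]
\end{exmp}
In case (a), $\|\delta\|_W^2\le2wp^2/\lambda$, because $\nu_l\ge\lambda l^2/p^2$. The classes are therefore almost indistinguishable if $w\ll\lambda/p^2$. In case (b), $\nu_0=0$ and the projection on $\phi_0$ separates the classes perfectly. Yet the discrete orthogonality of cosines gives
\begin{equation}\label{eq:match}
\sum_{l=0}^p(-1)^lw_l\nu_l^j=0,\qquad 0\le j<p,
\end{equation}
so the first $p$ moments $\langle\delta,\Gamma_W^j\delta\rangle$ are the same in the two cases. We will show that when $\lambda$ is a small multiple of $1/M_n$, matching about $\log n$ moments is enough to hide the difference. This accounts for the boundary $1/(M_n\log^2n)$.

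\subsection{The Discriminant Profile}
Let $\bar\mu$ be the average of the class means. For $\bm v\in\mathbb R^c$ define $N\bm v=(c-1)^{-1/2}\sum_kv_k(\mu_k-\bar\mu)$. The between and total covariances are $\Gamma_B=NN^T$ and $\Gamma_T=\Gamma_W+\Gamma_B$, where $T$ as a superscript denotes the adjoint. With $P^\perp$ the projection on $\mS_W^\perp$, put $\Gamma_{B\backslash W}=P^\perp\Gamma_BP^\perp$. Its rank is $c'$.

The space $\mS_W$ depends discontinuously on $\Gamma_W$, so we do not try to estimate it. Our target is the $c\times c$ matrix
\begin{equation}\label{eq:Psi}
\Psi(\tau)=N^T(\Gamma_T+\tau I)^{-1}N,\qquad\tau>0,
\end{equation}
which we call the discriminant profile. By the Woodbury identity,
\begin{equation}\label{eq:G}
\Psi(\tau)=G(\tau)\{I+G(\tau)\}^{-1},\qquad G(\tau)=N^T(\Gamma_W+\tau I)^{-1}N .
\end{equation}
Thus the eigenvalues of $\Psi(\tau)$ lie in $[0,1)$. They are the squared canonical correlations of LDA for curves blurred by white noise of intensity $\tau$.

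\subsection{Special Cases}
For $c=2$ and $\delta=\mu_2-\mu_1$, we have $\|\Psi(\tau)\|=D(\tau)/\{2+D(\tau)\}$, where
\begin{equation}\label{eq:D}
D(\tau)=\langle\delta,(\Gamma_W+\tau I)^{-1}\delta\rangle=\frac{\|P^\perp\delta\|^2}{\tau}+\sum_j\frac{\langle\delta,\phi_j\rangle^2}{\lambda_j+\tau}.
\end{equation}
As $\tau\to0$, the first term diverges in the case emphasized by \citet{CJ16}, and the second diverges in the case of \citet{DH12}. The profile covers both. A subject measured at $M$ regularly spaced times with unit noise variance corresponds to $\tau=1/M$; see Section 5.

\section{Estimation}
The data are
\[
y_{k,ij}=X_{k,i}(t_{k,ij})+\epsilon_{k,ij},\qquad k\le c,\quad i\le n,\quad j\le m,
\]
with uniform random times and standard normal errors. We assume $m\le n^{2\alpha-\epsilon_0}$; Appendix A gives the details. Set
\[
K=\lceil M_n^{1/(2\alpha)}\rceil,\quad d=\lceil K\log^2n\rceil,\quad\gamma=\frac{\epsilon_0}{4\alpha+1},\quad J=\Big\lfloor\frac{\gamma\log n}{100}\Big\rfloor .
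\]
Let $e_1=1$ and $e_j(t)=\sqrt2\cos\{\pi(j-1)t\}$ for $j\geq2$, and write $\be=(e_1,\ldots,e_d)^T$. For each curve compute
\[
\xi_{k,i}=\frac1m\sum_jy_{k,ij}\be(t_{k,ij}),\qquad
S_{k,i}=\frac1{m(m-1)}\sum_{j\ne j'}y_{k,ij}y_{k,ij'}\be(t_{k,ij})\be(t_{k,ij'})^T .
\]
Omitting the terms $j=j'$ is the usual way to remove the measurement error \citep{YMW05,YY26a}. The matrices
\begin{equation}\label{eq:Z}
Z_i=\frac1c\sum_kS_{k,i}-\frac1{c(c-1)}\sum_{k\ne l}\xi_{k,i}\xi_{l,i}^T
\end{equation}
are i.i.d., and their mean $A$ is the leading $d\times d$ block of $\Gamma_T$. Write $\bar Z_{n'}$ for the average of the first $n'$ of them. Let $N_d$ consist of the first $d$ rows of $N$, and let $\hat N$ be its estimate based on $\hat\mu_k=n^{-1}\sum_i\xi_{k,i}$.

Substituting $\bar Z_n$ in (\ref{eq:Psi}) is unreliable for $\tau\ll1/M_n$, since the sampling error then exceeds the ridge. We therefore consider a family of penalties,
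\begin{equation}\label{eq:F}
F(\zeta)=N_d^T(A+\Pi_\zeta)^{-1}N_d,\qquad
\Pi_\zeta=\kappa\zeta^2\diag\big(x_j^{2\zeta^2}\big),\qquad x_j=\max(1,j/K).
\end{equation}
For $\zeta\ge1$, $\Pi_\zeta$ is a roughness penalty strong enough to control the sampling error. As $\zeta\to0$, its size and its order both decrease, and it approaches the ridge $\kappa\zeta^2I$. Given $\tau$, we take
\begin{equation}\label{eq:zeta}
\zeta_*=\min\big\{(\tau M_n/C_1)^{1/2},(\log n)^{-1/2}\big\},\qquad\kappa=\tau/\zeta_*^2\ \ge\ C_1/M_n,
\end{equation}
where $C_1$ is a large constant fixed in Appendix B. The plan is to estimate $F$ on $[1,3/2]$ and continue it to $\zeta_*$.

\subsection{Estimating $F(\zeta)$ for $\zeta\ge1$}
The continuation magnifies errors by a small power of $n$, so the bias of the plug-in estimator must first be made polynomially small. We use a generalized jackknife \citep{SGO71,JH20,K22} of order $J$. For $a=0,\ldots,J$ let $n_a=n-a\lfloor n/(2J)\rfloor$, and put
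\begin{equation}\label{eq:Fhat}
\hat F(\zeta)=\sum_{a=0}^Jq_a\,\hat N^T(\bar Z_{n_a}+\Pi_\zeta)^{-1}\hat N,\qquad q_a=\prod_{b\ne a}\frac{n_a}{n_a-n_b}.
\end{equation}
The inverse of a singular matrix is read as zero.

\subsection{Estimating $\Psi(\tau)$}
The second step extrapolates an analytic function from perturbed values; see \citet{DT19} for this problem in general. For $i=1,\ldots,J$ let $\zeta_i=1+i/(2J)$ and $z_i=1-\zeta_i$. Put $z=1-\zeta_*$ and $\mB(u)=\prod_i(u-z_i)/(1-z_iu)$. We define $\hat\Psi(\tau)$ by clipping to $[0,1]$ the eigenvalues of
\begin{equation}\label{eq:Psihat}
\sum_{i=1}^J\ell_i\hat F(\zeta_i),\qquad
\ell_i=\frac{\zeta_*}{\zeta_i}\,\frac{(1-z^2)\mB(z)}{\mB'(z_i)(z-z_i)(1-zz_i)} .
\end{equation}
If $J\zeta_*<2$, we set $\hat\Psi(\tau)=0$ instead.

\subsection{Algorithm}
Algorithm 1 collects the steps. It solves $O(\log^2n)$ linear systems of size $d$.
\begin{algorithm}
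\caption{Estimating the discriminant profile.}
\begin{algorithmic}[1]
\REQUIRE The data $(y_{k,ij},t_{k,ij})$ and a resolution $\tau$.
\ENSURE $\hat\Psi(\tau)$.
\STATE Compute $\hat N$ and $Z_1,\ldots,Z_n$, and choose $(\zeta_*,\kappa)$ by (\ref{eq:zeta}).
\STATE Compute $\hat F(\zeta_1),\ldots,\hat F(\zeta_J)$ by (\ref{eq:Fhat}). (\emph{Section 3.1})
\STATE Combine them by (\ref{eq:Psihat}) and clip the eigenvalues. (\emph{Section 3.2})
\end{algorithmic}
\end{algorithm}

\section{Asymptotics}
Let $\Theta$ be the set of parameters $(\mu_1,\ldots,\mu_c,\Gamma_W)$ of smoothness $\alpha$ defined in Assumption A.2. Constants depend only on $(c,\alpha,L,\epsilon_0)$ unless stated otherwise, and $C$ may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The difficulty of estimating $\Psi(\tau)$ is governed by
\[
\omega_n=\tau M_n\log^2n .
\]

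\subsection{Asymptotic Properties of $\hat\Psi(\tau)$}
We first bound the error of the proposed estimator.
\begin{thm}\label{thm:up}
Under Assumptions A.1--A.3, there is $a_1>0$ such that, for all large $n$, every $\tau>0$ and every parameter in $\Theta$,
\[
\|\hat\Psi(\tau)-\Psi(\tau)\|\le C\exp(-a_1\sqrt{\omega_n})+C\,\frac{\log\log n}{\log n}
\]
with probability at least $1-n^{-\gamma/5}$.
\end{thm}
The form of the first term cannot be improved.
\begin{thm}\label{thm:low}
Under Assumptions A.1--A.3, there is $a_2<\infty$ such that, if $\omega_n\to\omega\in[0,\infty)$,
\[
\liminf_{n\to\infty}\ \inf_{\tilde\Psi}\ \sup_\Theta E\|\tilde\Psi-\Psi(\tau)\|\ge\tfrac12\exp(-a_2\sqrt\omega),
\]
where the infimum is over all estimators.
\end{thm}
At $\omega=0$ this bound is attained by the constant estimator $I/2$, so the data are of no use in the worst case. Applying the two theorems along subsequences gives the following.
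\begin{cor}
Under Assumptions A.1--A.3, $\Psi(\tau)$ can be estimated consistently, uniformly over $\Theta$, if and only if $\omega_n\to\infty$. The condition reads as follows:
\begin{itemize}
\item for longitudinal data ($m$ bounded), $\tau\gg n^{-2\alpha/(4\alpha+1)}/\log^2n$;
\item for functional data ($m\asymp n^b$, $0<b<2\alpha$), $\tau\gg n^{-2\alpha(1+2b)/(4\alpha+1)}/\log^2n$.
\end{itemize}
\end{cor}
Apart from the logarithm, the design enters through $nm^2$, the order of the number of within-subject pairs. Additional observations per curve keep helping far beyond $m\asymp n^{1/(2\alpha)}$, the point where they stop improving the rate for a mean function \citep{CY11}.

\subsection{Detecting Asymptotically Perfect Discrimination}
We now return to the choice of $c'$. Some separation is needed, since a zero eigenvalue of $\Gamma_W$ cannot be told from an arbitrarily small one. Let $\Theta(\rho,D_0)$ consist of the parameters in $\Theta$ for which
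\begin{itemize}
\item[(i)] every nonzero eigenvalue of $\Gamma_{B\backslash W}$ is at least $\rho^2$, and
\item[(ii)] $\|N\bm v\|_W^2\le D_0\|\bm v\|^2$ whenever $N\bm v\in\mS_W$.
\end{itemize}
Let $\hat c'$ be the number of eigenvalues of $\hat\Psi\{\rho^2/(3D_0)\}$ that exceed $2D_0/(1+2D_0)$.

\begin{thm}\label{thm:detect}
Under Assumptions A.1--A.3, for each $D_0>0$ there are constants $0<a_3<a_4<\infty$ with the following properties.
\begin{itemize}
\item[(a)] If $\rho^2\ge a_4/(M_n\log^2n)$, then $P(\hat c'=c')\to1$ uniformly over $\Theta(\rho,D_0)$.
\item[(b)] If $0<\rho^2\le a_3/(M_n\log^2n)$, then for every test of $c'=0$ against $c'=1$ within $\Theta(\rho,D_0)$, the two maximal error probabilities sum to at least $1-o(1)$.
\end{itemize}
\end{thm}
For two classes, this is the boundary for testing a Bayes error bounded away from zero against perfect classification through a component of size $\rho$ in $\mS_W^\perp$.

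\section{New Subjects with More Observations}
Suppose that a new subject, equally likely to come from each class, will be measured at the times $(i-1/2)/M$, $i=1,\ldots,M$, with standard normal errors. Let $\Err_M$ be the Bayes error for this subject. When $M\gg m$, the training sample contains no comparable subject on which to validate a rule. The next theorem says exactly how far one can extrapolate.

\begin{thm}\label{thm:bayes}
Let Assumptions A.1--A.3 hold and $M\to\infty$. There is an estimator with $\sup_\Theta E|\widehat{\Err}_M-\Err_M|\to0$ if and only if
\[
M=o(M_n\log^2n).
\]
If $M/(M_n\log^2n)\to\infty$, the minimax risk tends to $(1-1/c)/2$, which a constant estimator attains.
\end{thm}
The estimator applies Algorithm 1 with $\tau=1/M$ to each pair of classes. Building a good classifier has a lower threshold. Write $\Err_M(\hat k)$ for the misclassification probability of a trained rule $\hat k$, averaged over the training sample.

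\begin{thm}\label{thm:learn}
Let Assumptions A.1--A.3 hold, $c=2$ and $M\to\infty$.
\begin{itemize}
\item[(a)] If $M=o(M_n)$, a ridge LDA rule satisfies $\sup_\Theta\{\Err_M(\hat k)-\Err_M\}\to0$.
\item[(b)] If $M/M_n\to\infty$ and $M=O(M_n\log^2n)$, there are sets $\Theta_n\subset\Theta$, on which $c'=1$, such that
\[
\sup_{\Theta_n}\Err_M\to0\qquad\text{and}\qquad\inf_{\hat k}\sup_{\Theta_n}\Err_M(\hat k)\to\tfrac12 .
\]
The infimum is over all rules, linear or not.
\end{itemize}
\end{thm}
In the range $M_n\ll M\ll M_n\log^2n$, the estimator of Theorem \ref{thm:bayes} correctly reports on $\Theta_n$ that nearly perfect classification is possible. The error of a trained classifier, even if known exactly, cannot serve as a uniformly consistent estimate of the Bayes error in this range.

\section{Conclusions}
We have found the signal size at which the perfectly discriminating directions of \citet{CJ16} become detectable from discrete noisy data, and the number of observations up to which the Bayes error can be predicted. The range of prediction exceeds the threshold for learning a classifier by a factor $\log^2n$. Two observations per training curve are enough for all of these results.

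The theory assumes Gaussian classes, uniformly distributed times and known smoothness. It does not cover $m$ of order $n^{2\alpha}$ or larger. The constants in Algorithm 1 were chosen to keep the proofs short, and we make no claim about its performance at moderate sample sizes. A data-driven choice of these constants, and the exact constant in Theorem \ref{thm:detect}, are left open.

\appendix
\section{Assumptions}
Let $\Lambda$ be the operator with $\Lambda e_j=j^{-2\alpha}e_j$, and let $\preceq$ be the positive semidefinite order. The numbers $c\ge2$, $\alpha\ge1$, $L>0$ and $\epsilon_0\in(0,1]$ are fixed.
\begin{itemize}
\item[A.1] The $X_{k,i}$ are Gaussian processes with mean $\mu_k$ and covariance $\Gamma_W$. The $t_{k,ij}$ are uniform on $[0,1]$ and the $\epsilon_{k,ij}$ are $N(0,1)$. All are independent.
\item[A.2] The parameter belongs to the set $\Theta$ defined by $\Gamma_W\preceq L\Lambda$ and $\sum_jj^{2\alpha}\langle\mu_k,e_j\rangle^2\le L$ for all $k$.
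\item[A.3] $2\le m\le n^{2\alpha-\epsilon_0}$.
\end{itemize}
With $\alpha=1$ and suitable $L$, A.2 covers Brownian motion and all twice continuously differentiable means and covariances.

We record three consequences. First, $\mu_k\otimes\mu_k\preceq L\Lambda$, so $\Gamma_T\preceq3L\Lambda$. Second, the means and pointwise variances are bounded, and $\Var\{X(s)-X(t)\}\le C|s-t|$. Dudley's bound and Gaussian concentration therefore give continuous paths with $(E\|X\|_\infty^{2p})^{1/p}\le Cp$ for $p\ge1$. Third, for large $n$,
\begin{equation}\label{eq:scales}
n^\gamma\le K\le n^{1-\gamma},\qquad K/2\le nm^2/M_n^2\le K,\qquad(K/2)^{2\alpha}\le M_n\le K^{2\alpha}.
\end{equation}
In the proofs $n$ is large, and functions are identified with their coefficient vectors in the basis $(e_j)$.

\section{Proof of Theorem \ref{thm:up}}
We use the following form of the sharp matrix concentration theorem of \citet[Section 2.3.2]{BvH24}. Let $X$ be a sum of independent centered symmetric $d\times d$ matrices, each of norm at most $r$. Put $\sigma^2=\|EX^2\|$ and $v^2=\sup_{\|B\|_F\le1}E\{\tr(BX)\}^2$. Then, with probability at least $1-2de^{-u}$,
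\begin{equation}\label{eq:bvh}
\|X\|\le2\sigma+C\big\{(v\sigma)^{1/2}(\log d)^{3/4}+vu^{1/2}+r^{1/3}\sigma^{2/3}u^{2/3}+ru\big\},
\end{equation}
where $C$ is universal.

\subsection{Moments and Concentration}
For later use, this subsection allows any $2\le d\le\lceil K\log^2n\rceil$, any $\kappa\ge1/M_n$, and any diagonal $\Pi$ with $\Pi_{jj}\ge\kappa x_j^2$. It also allows two versions of
\[
Z_i=\sum_ka_{kk}S_{k,i}+\sum_{k\ne l}a_{kl}\xi_{k,i}\xi_{l,i}^T .
\]
The matrix $\mathsf a=(a_{kl})$ is either $(I-\bm1\bm1^T/c)/(c-1)$, which gives (\ref{eq:Z}), or $I/c$. Put
\[
A=EZ_i,\quad R=(A+\Pi)^{-1},\quad H_i=R^{1/2}(Z_i-A)R^{1/2},\quad\vartheta=\log^2n+\frac1{m\kappa}.
\]
By (\ref{eq:scales}),
\begin{equation}\label{eq:theta}
K\vartheta^2/n\le4(\kappa M_n)^{-2}+o(1),\qquad\vartheta^2/n\le Cn^{-\gamma},\qquad K\vartheta/n\le Cn^{-\gamma/2}.
\end{equation}

\begin{lem}\label{lem:mom}
For all matrices $B$ and all $p\ge1$,
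\begin{gather*}
E\{\tr(BH_1)\}^2\le C\vartheta^2\|B\|_F^2,\qquad\|EH_1^2\|\le CK\vartheta^2,\\
(E\|H_1\|^p)^{1/p}\le Cp^2d\vartheta,\qquad E\|R^{1/2}(\hat\mu_k-E\hat\mu_k)\|^2\le CK\vartheta/n .
\end{gather*}
\end{lem}
\begin{proof}
Drop the index $i$. Let $\bm X_k$ hold the first $d$ coefficients of $X_k$, let $\eta_{kj}=y_{kj}\be(t_{kj})-\bm X_k$, and let $\bar\eta_k$ be the average over $j$. Given the curves, the $\eta_{kj}$ are independent and centered, with covariance at most $\Upsilon I$, where $\Upsilon=1+\max_k\|X_k\|_\infty^2$. We have
\begin{equation}\label{eq:hoef}
Z=\sum_k\bm X_k'\bm X_k'^T+\sum_k(\bm X_k''\bar\eta_k^T+\bar\eta_k\bm X_k''^T)+Z^*,
\end{equation}
where $\bm X_k'=\sum_l(\mathsf a^{1/2})_{kl}\bm X_l$ and $\bm X_k''=\sum_la_{kl}\bm X_l$. The term $Z^*$ is the sum of $\eta_{kj}\eta_{lj'}^T$ over $(k,j)\ne(l,j')$, with coefficient $a_{kl}/m^2$ if $k\ne l$ and $a_{kk}/\{m(m-1)\}$ if $k=l$. The vectors $\bm X_k'$ and $\bm X_k''$ are Gaussian. Their second moment matrices are at most $A$, because $\sum_kE\bm X_k'\bm X_k'^T=A$ and $\mathsf a^2\preceq\mathsf a$.

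Let $B$ be symmetric, and take its inner product with the three terms of (\ref{eq:hoef}). The variances are at most
\[
C\|A^{1/2}BA^{1/2}\|_F^2,\qquad\frac Cm\sum_kE\big(\Upsilon\|B\bm X_k''\|^2\big)\le\frac Cm\|BA^{1/2}\|_F^2,\qquad\frac C{m^2}E\Upsilon^2\|B\|_F^2 .
\]
These follow, in order, from the variance formula for Gaussian quadratic forms, from Cauchy--Schwarz with Gaussian fourth moments, and from the orthogonality of distinct unordered pairs in $Z^*$. With $\Sigma=R^{1/2}(A+I/m)R^{1/2}$, we obtain
\[
E\{\tr(BH_1)\}^2\le C\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2 ,
\]
and symmetrizing extends this to all $B$. Now $\|\Sigma\|\le\vartheta$ and $\tr\Sigma\le d+(m\kappa)^{-1}\sum_jx_j^{-2}\le2K\vartheta$. This gives the first claim. The second follows by taking $B=uv^T$ and summing over $v$ in an orthonormal basis. The fourth holds because $\xi_k$ has covariance at most $C(A+I/m)$.

For the third claim, (\ref{eq:hoef}) gives
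\[
\|H_1\|\le1+C\sum_k\Big\{\|R^{1/2}\bm X_k'\|^2+\|R^{1/2}\bm X_k''\|^2+\frac{\|\bar\eta_k\|^2}\kappa+\frac1{\kappa m^2}\sum_j\|\eta_{kj}\|^2\Big\}.
\]
The Gaussian terms have $L_p$ norm at most $Cpd$. Since $\|\be(t)\|^2\le2d$, the $L_{2p}$ norm of $\|\eta_{kj}\|$ is at most $C(pd)^{1/2}$. By symmetrization and the Khintchine inequality in Hilbert space, that of $\|\bar\eta_k\|$ is at most $Cp(d/m)^{1/2}$.
\end{proof}

Let $h=d\vartheta\log^7n$, and let $H_i^\circ$ be $H_i1\{\|H_i\|\le h\}$ minus its mean. The first two bounds of Lemma \ref{lem:mom} hold for $H_i^\circ$ as well. By (\ref{eq:theta}), $h/n\le n^{-\gamma/3}$.

\begin{lem}\label{lem:conc}
For any fixed $n''\le n$, each of the following holds with probability at least $1-e^{-\log^3n}$:
\[
\max_{i\le n}\|H_i-H_i^\circ\|\le\frac1n,\qquad\quad\Big\|\frac2n\sum_{i\le n''}H_i^\circ\Big\|\le\frac C{\kappa M_n}+o(1).
\]
\end{lem}
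\begin{proof}
Markov's inequality, with $p$ a small multiple of $\log^{7/2}n$, gives $P(\|H_i\|>h)\le\exp(-C^{-1}\log^{7/2}n)$. A union bound, with Cauchy--Schwarz for the mean of the truncated part, proves the first claim. For the second, apply (\ref{eq:bvh}) with $u=2\log^3n$, $\sigma^2\le CK\vartheta^2/n$, $v^2\le C\vartheta^2/n$ and $r=4h/n$, and use (\ref{eq:theta}).
\end{proof}
We take $C_1$ so large that the last bound is at most $1/400$ when $\kappa\ge C_1/M_n$.

\subsection{The Jackknife Step}
\begin{lem}\label{lem:jack}
With probability at least $1-n^{-\gamma/5}$,
\[
\max_{i\le J}\|\hat F(\zeta_i)-F(\zeta_i)\|\le C\,17^J(400^{-J}+n^{-\gamma/8}).
\]
\end{lem}
\begin{proof}
Fix $\Pi=\Pi_{\zeta_i}$ and an integer $n'\in[n/2,n]$. Let $\bar H$ be the average of $H_1^\circ,\ldots,H_{n'}^\circ$. Let $u$ and $v$ be columns of $R^{1/2}N_d$. They have norm at most one, since $N_dN_d^T\preceq A$. Put $f(\bar H)=\sum_{j=0}^Ju^T(-\bar H)^jv$.

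To compute $E\bar H^j$, group the terms by the partition that records which indices coincide. Partitions with a singleton contribute zero. A partition with $b\le j/2$ blocks contributes a fixed matrix times $n'(n'-1)\cdots(n'-b+1)/n'^j$. Hence $Ef(\bar H)$ is a polynomial in $1/n'$ of degree at most $J$. Its constant term is $u^Tv$, the corresponding entry of $F(\zeta_i)$.

For the variance, put $\Delta=H_{n'}^\circ/n'$ and $H_-=\bar H-\Delta$. Marking the first and last occurrences of $\Delta$ gives
\[
\bar H^j-H_-^j=\sum_{a+b=j-1}H_-^a\Delta H_-^b+\sum_{a+b+l=j-2}H_-^a\Delta\bar H^l\Delta H_-^b .
\]
Suppose $\|H_-\|\le1/4$. Then $\|\bar H\|\le1/2$, and the vectors $u_a=H_-^au$ and $v_a=H_-^av$ have norms at most $4^{-a}$ and do not depend on $\Delta$. Thus
\[
|f(\bar H)-f(H_-)|\le\sum_{a,b}|u_a^T\Delta v_b|+C\frac hn\sum_a\|\Delta u_a\| .
\]
By Lemma \ref{lem:mom}, the conditional second moment of the right side is at most $Cn^{-2}\vartheta^2\{1+K(h/n)^2\}$. The event $\|H_-\|>1/4$ has probability at most $e^{-\log^3n}$, while always $|f|\le e^{C\log^2n}$. The Efron--Stein inequality and (\ref{eq:theta}) now give $\Var f(\bar H)\le n^{-\gamma/2}$.

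By Chebyshev's inequality and Lemmas \ref{lem:mom} and \ref{lem:conc}, the following hold with probability at least $1-n^{-\gamma/5}$, simultaneously for all $\zeta_i$, all $n'=n_a$ and all $u,v$:
\begin{gather*}
|f(\bar H)-Ef(\bar H)|\le n^{-\gamma/8},\qquad\|R^{1/2}(\hat N-N_d)\|\le n^{-\gamma/8},\\
\|\bar H\|\le1/400,\qquad\|R^{1/2}(\bar Z_{n'}+\Pi)R^{1/2}-I-\bar H\|\le1/n .
\end{gather*}
By the Neumann series, each entry of $\hat N^T(\bar Z_{n'}+\Pi)^{-1}\hat N$ is then within $C(400^{-J}+n^{-\gamma/8})$ of $Ef(\bar H)$. The $q_a$ are the Lagrange weights for evaluating at zero a polynomial of degree $J$ given at the points $1/n_a$. Finally,
\[
\sum_a|q_a|\le\sum_a\frac{(3J)^J}{a!(J-a)!}\le(6e)^J\le17^J .\qedhere
\]
\end{proof}

\subsection{The Continuation Step}
\begin{lem}\label{lem:an}
If $C_1$ is large enough, $F$ is analytic on the disc $|\zeta-1|<1$ and satisfies $\|F(\zeta)\|\le6|\zeta|/\re\zeta$ there.
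\end{lem}
\begin{proof}
By conjugation we may assume $\varphi=\arg\zeta\in[0,\pi/2)$. Put $\varepsilon=\pi/2-\varphi$ and $s=\sin(\varepsilon/2)$. On the disc $|\zeta|<2\cos\varphi$. This gives $s\ge\frac12\cos\varphi\ge|\zeta|/4$ and $\re\zeta^2\ge-1/2$. Write $\Pi_j$ for the diagonal entries of $\Pi_\zeta$. Call $j$ low if $\log x_j\le1/(4|\zeta|^2)$, and high otherwise.

For low $j$, the bound $\frac12\sin2\varphi\le\varepsilon$ gives
\[
\arg\Pi_j=2\varphi+2|\zeta|^2\sin(2\varphi)\log x_j\in[0,\pi-\varepsilon].
\]
For high $j$ we have $j>K$, so $j^{-2\alpha}\le\kappa x_j^{-2}/C_1$, while $|\Pi_j|\ge\kappa|\zeta|^2/x_j$. Hence, for large $C_1$,
\begin{equation}\label{eq:high}
\frac{3Lj^{-2\alpha}}{|\Pi_j|}\le\frac{3L}{C_1|\zeta|^2}e^{-1/(4|\zeta|^2)}\le\frac{|\zeta|}{16}\le\frac s4 .
\end{equation}

Given $u\in\mathbb C^d$, let $E_A=u^*Au$. Let $E_{\rm lo}$ and $E_{\rm hi}$ be the sums of $|\Pi_j||u_j|^2$ over low and high $j$, and let $E_{\rm tot}$ be the sum of all three. Put $b=(\pi-\varepsilon)/2$, so that $\cos b=s$. Define $\tilde u_j=e^{\mathrm ib}u_j$ for low $j$ and $\tilde u_j=u_j\Pi_j/|\Pi_j|$ for high $j$. The vector $u'=\tilde u-e^{\mathrm ib}u$ is supported on the high indices, with $|u_j'|\le2|u_j|$. By $\Gamma_T\preceq3L\Lambda$ and (\ref{eq:high}), $u'^*Au'\le sE_{\rm hi}$. Therefore
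\[
\re\tilde u^*(A+\Pi_\zeta)u\ge sE_A+sE_{\rm lo}+E_{\rm hi}-(sE_{\rm hi}E_A)^{1/2}\ge\frac s2E_{\rm tot},\qquad\tilde u^*A\tilde u\le2E_{\rm tot}.
\]
So $A+\Pi_\zeta$ is invertible, and $F$ is analytic. If $(A+\Pi_\zeta)u=N_d\bm v$ with $\|\bm v\|=1$, then $N_dN_d^T\preceq A$ yields $sE_{\rm tot}/2\le(2E_{\rm tot})^{1/2}$. Thus $\|N_d^Tu\|\le E_{\rm tot}^{1/2}\le2\sqrt2/s\le6/\cos\varphi$.
\end{proof}

\begin{lem}\label{lem:int}
If $2/J\le\zeta_*\le1/2$, then $\sum_i|\ell_i|\le11^J$ and $\|F(\zeta_*)-\sum_i\ell_iF(\zeta_i)\|\le Ce^{-J\zeta_*/4}$.
\end{lem}
\begin{proof}
We have $|\ell_i|\le1/|\mB'(z_i)|\le(2J)^{J-1}/\{(i-1)!(J-i)!\}$. The sum of these bounds is at most $(4e)^J\le11^J$.

Put $\tilde F(u)=F(1-u)/(1-u)$. By Lemma \ref{lem:an}, $\|\tilde F(u)\|\le6J$ on the circle $|u|=r$, where $r=1-1/J$. The residue theorem gives
\[
F(\zeta_*)-\sum_i\ell_iF(\zeta_i)=\frac{\zeta_*\mB(z)}{2\pi\mathrm i}\oint_{|u|=r}\frac{\tilde F(u)}{\mB(u)}\,\frac{1-z^2}{(u-z)(1-zu)}\,du .
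\]
Since $z_i\in[-1/2,0]$, each factor of $\mB(z)$ lies in $(0,1-\zeta_*/3]$. On the circle, each factor of $\mB(u)$ has modulus at least $(r-|z_i|)/(1-r|z_i|)\ge1-3/J$. Also $|u-z|\ge\zeta_*/2$ and
\[
|1-zu|^2-|u-z|^2=(1-z^2)(1-r^2)\le2\zeta_*^2,
\]
so $|1-zu|\le3|u-z|$. The last fraction in the integrand is thus bounded by $3(1-z^2)/|1-zu|^2$, whose average over the circle is at most $3$. The whole expression has norm at most $CJ\zeta_*e^{-J\zeta_*/3}$.
\end{proof}

\subsection{Completion of the Proof}
\begin{lem}\label{lem:stab}
Let $\mT$ be a linear map with $3L\|(I-\mT)\Lambda^{1/2}\|^2\le\varepsilon^2\tau$. Let $\Psi_\mT$ be the profile of the transformed curves $\mT X_k$. Then $\|\Psi_\mT(\tau)-\Psi(\tau)\|\le2\varepsilon$.
\end{lem}
\begin{proof}
For a unit vector $\bm v$,
\[
\{1-\bm v^T\Psi(\tau)\bm v\}^{1/2}=\min_\beta\big\|\big(\bm v-N^T\beta,\ \Gamma_W^{1/2}\beta,\ \tau^{1/2}\beta\big)\big\| .
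\]
The same formula holds for $\Psi_\mT$, with $(\mT N)^T$ and $(\mT\Gamma_W^{1/2})^T$ in the first two places. Both minimizers satisfy $\tau\|\beta\|^2\le1$. For such $\beta$ the two vectors differ by at most $\varepsilon$ in norm, because $\Gamma_T\preceq3L\Lambda$. The two minima lie in $[0,1]$, so their squares differ by at most $2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
By (\ref{eq:zeta}), $J\zeta_*\asymp\min(\omega_n,\log n)^{1/2}$. If $J\zeta_*<2$, then $\omega_n\le C$ and the bound is trivial. Otherwise $\omega_n\ge1/C$. Since $187^J\le n^{\gamma/16}$, Lemmas \ref{lem:jack} and \ref{lem:int} give, with the stated probability,
\[
\Big\|\sum_i\ell_i\hat F(\zeta_i)-F(\zeta_*)\Big\|\le C\big(2^{-J}+n^{-\gamma/16}+e^{-J\zeta_*/4}\big).
\]
Next, $\tau I\preceq\Pi_{\zeta_*}\preceq(d/K)^{2/\log n}\tau I$. Hence $F(\zeta_*)$ is within $C\log\log n/\log n$ of $N_d^T(A+\tau I)^{-1}N_d$. The latter is $\Psi_\mT(\tau)$ for the projection $\mT$ on the first $d$ coordinates. As $d^{-2\alpha}/\tau\le1/(\omega_n\log^2n)$, Lemma \ref{lem:stab} shows that it is within $C/\log n$ of $\Psi(\tau)$. Clipping the eigenvalues at most doubles the error.
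\end{proof}

\section{Proofs of Theorems \ref{thm:low} and \ref{thm:detect}}
We randomize the eigenfunctions in Example \ref{ex:1}. Moment matching is a standard route to lower bounds \citep{LNS99,CL11}; the additional ingredient is the prior of Lemma \ref{lem:prior}. We often use Pinsker's inequality together with
\begin{equation}\label{eq:KL}
\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\Sigma')\}\le\frac{\|\Sigma-\Sigma'\|_F^2}{2a^2}\qquad\text{if }\Sigma,\Sigma'\succeq aI .
\end{equation}
This holds because the divergences in the two directions sum to $\frac12\tr\{(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}\}$.

\subsection{A Prior with a Gaussian Posterior}
In this appendix $\be=(e_1,\ldots,e_K)^T$. Let $\lambda=\theta/M_n$ with $0<\theta\le\theta_0$, where $\theta_0$ is a small constant. Let $1\le p\le\lceil\log n\rceil$, $\nu_0=0$ and $\nu_1,\ldots,\nu_p\in(0,\lambda]$. For a $K\times(p+1)$ matrix $U=(u_0,\ldots,u_p)$ put $V=U\diag(\nu_l^{1/2})$. We restrict $U$ to
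\[
\mG=\big\{U:\ I/2\preceq U^TU\preceq2I,\ \ \sup_t\|U^T\be(t)\|^2\le\log^3n\big\}.
\]
Set $g=m\lambda\log^3n$ and $v_0=4g/m$. By (\ref{eq:scales}), $g\le(K/n)^{1/2}\log^3n\to0$. Define
\[
\Gamma_U=(1+v_0)V(I-mV^TV)^{-1}V^T .
\]
Uniformly on $\mG$,
\begin{equation}\label{eq:GU}
VV^T\preceq\Gamma_U\preceq\{1+o(1)\}VV^T\preceq4\lambda I,\qquad\Gamma_U(t,t)\le v_0/2 .
\end{equation}

The variance function $\Gamma_U(t,t)$ carries information about $U$. We mask it by adding a component at higher frequencies. Let $f(t)$ be the Taylor polynomial of $\{v_0(1-x)\}^{1/2}$ of degree $\lceil\log^2n\rceil$, evaluated at $x=\Gamma_U(t,t)/v_0$. It is a cosine polynomial of degree at most $2K\lceil\log^2n\rceil$, and
\[
f^2\le v_0,\qquad|f(t)^2+\Gamma_U(t,t)-v_0|\le2v_0\,2^{-\log^2n}.
\]
With $K_1=\lceil K\log^7n\rceil$, put
\[
\chi(s,t)=\frac1{K_1}\sum_{j=2K_1+1}^{3K_1}e_j(s)e_j(t),\qquad\Xi_U(s,t)=f(s)\chi(s,t)f(t),\qquad\Gamma_W=\Gamma_U+\Xi_U .
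\]
Then $\iint\chi^2=1/K_1$ and $\int\{\chi(t,t)-1\}^2dt=1/(2K_1)$. The operator $\Xi_U$ acts only on the coordinates $K_1<j\le4K_1$, with $\|\Xi_U\|\le v_0/K_1$ and $\|\Xi_U\|_F^2\le v_0^2/K_1$. Since $v_0K_1^{2\alpha-1}\to0$, we have $\Gamma_W\preceq L\Lambda$ if $\theta_0$ is small.

Let $\mD$ be the centered sample, in which $\mu_k(t_{k,ij})$ is subtracted from $y_{k,ij}$. Its law depends only on $U$. From it compute
\[
S=\frac{m(m-1)}{1+v_0}\sum_{k,i}S_{k,i}.
\]

\begin{lem}\label{lem:prior}
There are constants $C_2$ and $\theta_0\le1/(10C_2)$, and a prior $\pi$ on $\mG$, with the following property. The joint law of $(U,\mD)$ is within $o(1)$ in total variation of a law $\tilde Q$ under which $\lambda\|S\|\le C_2\theta K$ and, given $\mD$, the columns of $U$ are independent with
\begin{equation}\label{eq:post}
u_l\sim N(0,\Sigma_l),\qquad\Sigma_l=(KI-\nu_lS)^{-1}.
\end{equation}
The $o(1)$ is uniform in $\theta$, $p$ and the $\nu_l$.
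\end{lem}
\begin{proof}
\emph{Step 1: an exponential family.} Consider one curve, with times $\bm t=(t_1,\ldots,t_m)$. Let $Y$ be its centered observations divided by $(1+v_0)^{1/2}$, and let $P_U$ be the law of $(\bm t,Y)$. Let $W$ have rows $\be(t_j)^TV$. Put $\Omega=W^TW$ and $\bar\Omega=E\Omega=mV^TV$. Write $\Delta$ for the diagonal part of $WW^T$, and $\off(\cdot)$ for the off-diagonal part of a matrix. Each row of $W$ has squared norm at most $g/m$, so
\[
\tr\Omega\le g,\qquad\|\Delta\|\le g/m,\qquad\|\Delta\|_F^2\le g^2/m,\qquad E\|\Omega-\bar\Omega\|_F^2\le g^2/m .
\]
Let $P_0$ be the law with uniform times and independent $Y\sim N(0,I)$. Define $Q_U$ by
\[
\frac{dQ_U}{dP_0}=\frac1{\mathcal Z(U)}\exp\Big\{\frac12Y^T\off(WW^T)Y\Big\},
\]
where $\mathcal Z(U)$ is the normalizing constant.

Given $\bm t$, the vector $Y$ is centered Gaussian under both $P_U$ and $Q_U$, with covariances $\Sigma_P,\Sigma_Q\succeq I/2$. Put $\Sigma'=I+\off\{W(I-\bar\Omega)^{-1}W^T\}$. The properties of $f$ and $\chi$ give
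\[
E\|\Sigma_P-\Sigma'\|_F^2\le Cm^2v_0^2/K_1\le Cg^2/K_1 .
\]
Up to errors of Frobenius norm at most $Cg^2/m^{1/2}$,
\begin{align*}
\Sigma'&\approx I+W(I-\bar\Omega)^{-1}W^T-\Delta,\\
\Sigma_Q=(I-WW^T+\Delta)^{-1}&\approx(I-WW^T)^{-1}-\Delta=I+W(I-\Omega)^{-1}W^T-\Delta,
\end{align*}
where the second line uses the resolvent identity. The two right sides differ by at most $Cg\|\Omega-\bar\Omega\|_F$. By (\ref{eq:KL}), the mean conditional divergence is at most $C(g^4/m+g^2/K_1)$.

Under $Q_U$ the times have density proportional to $e^{b(\bm t)}$, where
\[
b(\bm t)=-\tfrac12\log\det(I-WW^T+\Delta)=-\tfrac12\log\det(I-\Omega)-\tfrac12\tr\Omega+O(g^2/m).
\]
On the convex set $\{\Omega\succeq0:\tr\Omega\le g\}$, the gradient of the main term has Frobenius norm at most $g$. Hence $\Var b\le Cg^4/m$. Since $b$ is uniformly small, the divergence between the two laws of the times is $\log Ee^{b-Eb}\le\Var b$.

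For the whole sample we conclude that
\[
cn\,\mathrm{KL}(P_U\|Q_U)\le C\Big(\frac{K^2\log^{12}n}{nm}+\frac1{\log n}\Big)\to0,
\]
because $\alpha\ge1$ implies $K\le2(nm^2)^{1/5}$.

\emph{Step 2: the prior.} Choose
\[
\pi(dU)\propto1_\mG(U)\,\mathcal Z(U)^{cn}\exp(-K\|U\|_F^2/2)\,dU .
\]
Let $Q$ be the joint law obtained by drawing $U$ from $\pi$ and the $cn$ curves from $Q_U$. By Step 1, it is within $o(1)$ of the true joint law. Under $Q$ the normalizing constants cancel, and the posterior density of $U$ is proportional to
\begin{equation}\label{eq:post2}
1_\mG(U)\prod_{l=0}^p\exp\{-\tfrac12u_l^T(KI-\nu_lS)u_l\}.
\end{equation}

\emph{Step 3: removing the restriction to $\mG$.} Apply Lemma \ref{lem:conc} to the centered curves, with $\mathsf a=I/c$, $d=K$, $\kappa=1/M_n$ and $\Pi=\kappa I$. Here $A=\Gamma_U$. Under the true law we obtain $\|\bar Z_n\|\le C/M_n$ with probability tending to one, uniformly on $\mG$. By (\ref{eq:scales}), the event $\mathcal E=\{\lambda\|S\|\le C_2\theta K\}$ therefore has probability tending to one, also under $Q$. Decrease $\theta_0$ so that $C_2\theta_0\le1/10$.

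On $\mathcal E$, the density (\ref{eq:post2}) is that of the law (\ref{eq:post}) conditioned on $\mG$. Under (\ref{eq:post}), with $g_l=\tr\Sigma_l$,
\begin{equation}\label{eq:gram}
|g_l-1|\le\frac{\nu_l}{9\lambda},\qquad E\|U^TU-\diag(g_l)\|_F^2\le Cp^2/K .
\end{equation}
Each $u_l^T\be(t)$ is centered normal with variance at most $3$, and its derivative in $t$ is at most $CK^{3/2}\|u_l\|$. A union bound on a grid of mesh $K^{-2}$ gives $\sup_t\|U^T\be(t)\|^2\le C\log^2n$ with probability tending to one. So $\mG$ has probability $1-o(1)$ under (\ref{eq:post}), uniformly on $\mathcal E$. In particular $\mG$ has positive volume, and $\pi$ is well defined. Let $\tilde Q$ draw $\mD$ from $Q(\cdot\mid\mathcal E)$ and then $U$ from (\ref{eq:post}).
\end{proof}

\subsection{Two Indistinguishable Hypotheses}
Take $\theta=\theta_0$, $p=\lceil\log n\rceil$, and $\nu_l,w_l$ as in (\ref{eq:nodes}), with $0<w=O(\lambda/p^2)$. Fix $b_1<\cdots<b_c$ with $\sum b_k=0$ and $\sum b_k^2=c-1$. Draw $U$ from $\pi$ and set $\mu_k=b_k\delta$, where
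\[
\delta=\sum_{l\text{ odd}}\sqrt{w_l}\,u_l\quad\text{under }\mathcal H_0,\qquad\quad\delta=\sum_{l\text{ even}}\sqrt{w_l}\,u_l\quad\text{under }\mathcal H_1 .
\]
Both priors are supported in $\Theta$, since $K^{2\alpha}\|\delta\|^2\le K^{2\alpha}pw\to0$. We have $\Gamma_B=\delta\otimes\delta$, so $\|\Psi(\tau)\|=D(\tau)/\{1+D(\tau)\}$ with $D$ as in (\ref{eq:D}). The component $\Xi_U$ acts on other coordinates and does not affect $D$. From $\Gamma_U\succeq VV^T$, $\nu_l\ge\lambda l^2/p^2$ and $U^TU\succeq I/2$ we get
\begin{equation}\label{eq:sep}
\mathcal H_0:\ \delta\in\mS_W,\ \ \|\delta\|_W^2\le\sum_{l\text{ odd}}\frac{w_l}{\nu_l}\le\frac{2wp^2}\lambda;\qquad\quad\mathcal H_1:\ \|P^\perp\delta\|^2\ge\frac w4 .
\end{equation}

\begin{lem}\label{lem:two}
The total variation distance between the marginal laws of the data under $\mathcal H_0$ and $\mathcal H_1$ tends to zero.
\end{lem}
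\begin{proof}
The data are a function of $(\mD,\delta)$, and by Lemma \ref{lem:prior} we may work under $\tilde Q$. The law of $\mD$ is the same under both hypotheses. Given $\mD$, the vector $\delta$ is centered Gaussian with covariance $\sum w_l\Sigma_l$, summed over odd or over even $l$. Both covariances are at least $pwI/(3K)$. Expand $\Sigma_l=K^{-1}\sum_{j\ge0}(\nu_lS/K)^j$. By (\ref{eq:match}), the terms with $j<p$ cancel in the difference of the covariances, which therefore has norm at most $2pw10^{-p}/K$. By (\ref{eq:KL}), the conditional divergence is at most $CK10^{-2p}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Put $x_n=p(\tau/\lambda)^{1/2}$, so that $x_n\to x=(\omega/\theta_0)^{1/2}$. Take $w=2\tau/x_n=2x_n\lambda/p^2$. We claim that, in probability,
\begin{equation}\label{eq:tanh}
D(\tau)\to\tanh x\ \text{ under }\mathcal H_0,\qquad D(\tau)\to\coth x\ \text{ under }\mathcal H_1,
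\end{equation}
with $\coth0=\infty$. For $x=0$ this follows from (\ref{eq:sep}), which gives $D(\tau)\le4x_n$ and $D(\tau)\ge1/(2x_n)$ respectively.

Let $x>0$. We have $U^T(VV^T+\tau I)^{-1}U=\{\diag(\nu_l)+\tau(U^TU)^{-1}\}^{-1}$. Together with (\ref{eq:GU}), (\ref{eq:gram}) and Lemma \ref{lem:prior}, this yields
\[
D(\tau)=\{1+o_P(1)\}\sum_l\frac{w_l}{\nu_l+\tau/g_l},
\]
where $l$ runs over the relevant parity. The term $l=0$ tends to $1/x$. For fixed $l\ge1$ we have $g_l\to1$, and the term tends to $2x/(x^2+\pi^2l^2/4)$. It is bounded by $2x_n/l^2$. Dominated convergence and the partial fraction expansions of $\tanh$ and $\coth$ prove (\ref{eq:tanh}).

Thus $\|\Psi(\tau)\|$ tends to $(1-e^{-2x})/2$ under $\mathcal H_0$ and to $(1+e^{-2x})/2$ under $\mathcal H_1$. By Lemma \ref{lem:two}, the average of the two Bayes risks of any estimator is at least $e^{-2x}/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:detect}]
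(a) Let $\tau=\rho^2/(3D_0)$. Since $G(\tau)\succeq N^TP^\perp N/\tau$, the $c'$ largest eigenvalues of $G(\tau)$ are at least $3D_0$. The kernel of $P^\perp N$ has dimension $c-c'$, and on it $\bm v^TG(\tau)\bm v\le D_0\|\bm v\|^2$. So the remaining eigenvalues are at most $D_0$. By (\ref{eq:G}), exactly $c'$ eigenvalues of $\Psi(\tau)$ exceed $2D_0/(1+2D_0)$, and all eigenvalues are separated from this value by a margin that depends only on $D_0$. For large $a_4$ the bound of Theorem \ref{thm:up} is below this margin, and Weyl's inequality applies.

(b) Take $w=4\rho^2$. If $a_3$ is small, then $2wp^2/\lambda\le D_0$. By (\ref{eq:sep}), both priors are supported in $\Theta(\rho,D_0)$, with $c'=0$ under $\mathcal H_0$ and $c'=1$ under $\mathcal H_1$. Under $\mathcal H_1$, condition (ii) holds because $N\bm v\in\mS_W$ forces $N\bm v=0$. Now apply Lemma \ref{lem:two}.
\end{proof}

\section{Proofs for Section 5}
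On the grid $s_i=(i-1/2)/M$, the functions $e_1,\ldots,e_M$ are orthonormal for the empirical inner product. The new observations are therefore equivalent to
\begin{equation}\label{eq:grid}
\mT_MX+M^{-1/2}\bm\epsilon,\qquad\bm\epsilon\sim N(0,I_M),
\end{equation}
where $(\mT_Mf)_j=M^{-1}\sum_if(s_i)e_j(s_i)$ for $j\le M$, and the other coordinates are zero. The map $\mT_M$ fixes $e_1,\ldots,e_M$. It sends each later $e_j$ to a multiple, of modulus at most $\sqrt2$, of one of these. The frequencies sent to a given frequency $b<M$ are $2Mr\pm b$ with $r\ge1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:alias}
\|(I-\mT_M)\Lambda^{1/2}\|^2\le CM^{-2\alpha}=o(1/M).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
Let $D_{kl}$ be the squared Mahalanobis distance between classes $k$ and $l$ in (\ref{eq:grid}), and put $\psi_{kl}=D_{kl}/(2+D_{kl})$. Suppose $M=o(M_n\log^2n)$. Apply Theorem \ref{thm:up} to the two classes with $\tau=1/M$. By Lemma \ref{lem:stab} and (\ref{eq:alias}), the norm of the resulting estimate is uniformly consistent for $\psi_{kl}$.

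After whitening, the classes are spherical Gaussians, whose configuration is determined up to isometry by the $D_{kl}$. So $\Err_M$ is a fixed function of the array $(\psi_{kl})$. This function extends continuously to the compact closure of the set of possible arrays. Indeed, along a convergent sequence of arrays the classes split into groups, with convergent distances within groups and divergent distances between them. The error then tends to the weighted sum of the limiting errors within the groups. Evaluating the extension at a point of the closure nearest to the estimated array gives a uniformly consistent estimator.

Conversely, suppose $M_n\log^2n/M\to\omega<\infty$ along a subsequence. Use the priors from the proof of Theorem \ref{thm:low} with $\tau=1/M$. Since $M\ge4K_1$ for large $n$, the map $\mT_M$ leaves the curves unchanged. Hence
\[
\Err_M=\frac2c\sum_{k<c}\Phi\big\{-(b_{k+1}-b_k)D(\tau)^{1/2}/2\big\},
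\]
where $\Phi$ is the standard normal distribution function. By (\ref{eq:tanh}), this has different limits under the two priors, and Lemma \ref{lem:two} rules out consistency. If $\omega=0$, the limits are $1-1/c$ and $0$. These are the endpoints of the range of $\Err_M$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Put $\tau=1/M$.

(a) Use only the first $d=\min(K,M)$ coordinates, with $\kappa=\tau$ and $\Pi=\tau I$. Let $\bm y$ hold these coordinates of (\ref{eq:grid}), and let $\bm y_0$ be the same vector with $X$ in place of $\mT_MX$. Put $\hat\beta=(\bar Z_n+\tau I)^{-1}(\hat\mu_2-\hat\mu_1)$ and $\beta=R(\mu_2-\mu_1)$. The rule chooses class 2 when the score $\hat\beta^T\{\bm y-(\hat\mu_1+\hat\mu_2)/2\}$ is positive.

Since $\kappa M_n\to\infty$, Lemmas \ref{lem:mom} and \ref{lem:conc} give $\|R^{-1/2}(\hat\beta-\beta)\|=o_P(1)$ and $\|R^{1/2}(\hat\mu_k-\mu_k)\|=o_P(1)$. Also $\|R^{-1/2}\beta\|\le\sqrt2$. The second moment matrix of $\bm y_0-\bar\mu$ is at most $R^{-1}$, and that of $\bm y-\bm y_0$ has norm $o(\tau)$ by (\ref{eq:alias}). So the score equals $\beta^T(\bm y_0-\bar\mu)+o_P(1)$, uniformly over $\Theta$. In the two classes the leading term is $N\{\mp\psi,2\psi(1-\psi)\}$, where $\psi=\|N_d^TRN_d\|$. By Lemma \ref{lem:stab}, $\psi-\psi_{12}\to0$.

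Take any sequence of parameters along which $\psi$ converges. If the limit is positive, the limiting score has no atom at zero, and the error of the rule has the same limit as $\Err_M=\Phi(-D_{12}^{1/2}/2)$. If the limit is zero, then $\Err_M\to1/2$, and every rule has error between $\Err_M$ and $1-\Err_M$.

(b) Put $\varepsilon=(M_n/M)^{1/4}\to0$. Apply Lemma \ref{lem:prior} with $p=1$, $\theta=\varepsilon^2$ and $\nu_1=\lambda$. Set
\[
w=\varepsilon^3/M_n,\qquad\mu_1=0,\qquad\mu_2=\delta=\sqrt w(u_0+u_1),
\]
so that $w/\lambda=\tau/w=\varepsilon$. Let $\Theta_n\subset\Theta$ be the set of these parameters as $U$ ranges over $\mG$. On it $M\|P^\perp\delta\|^2\ge1/(2\varepsilon)$. Hence $c'=1$ and, since $M\geq4K_1$, $\Err_M\to0$ uniformly.

Give the classifier both $\mD$ and $\delta$. The new subject's vector is
\[
\mu_k+\sqrt{\lambda'}\,\xi u_1+\sqrt\tau\,\bm\epsilon
\]
plus an independent $N(0,\Xi_U)$ term. Here $\xi\sim N(0,1)$, and $\lambda'/\lambda\to1$ uniformly on $\mG$. We make three replacements, each of which changes the joint law by $o(1)$ in total variation.

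First, replace $\lambda'$ by $\lambda$ and drop the $\Xi_U$ term. The latter is justified by (\ref{eq:KL}), since $M^2v_0^2/K_1\to0$. Second, pass to $\tilde Q$. Given $(\mD,\delta)$, the vector $u_1$ is then Gaussian with covariance at most $2I/K$ and mean
\[
\bar u=w^{-1/2}\Sigma_1(\Sigma_0+\Sigma_1)^{-1}\delta .
\]
Third, replace $u_1$ by $\bar u$. Conditioning on $\xi$ and using (\ref{eq:KL}), the mean divergence is at most $C\lambda^2/(K\tau^2)=C\varepsilon^{-4}/K\to0$.

Given $(\mD,\delta)$, the two classes are now Gaussian with mean difference $\delta$ and common covariance $\lambda\bar u\bar u^T+\tau I$. Write
\[
\delta=2\sqrt w\,\bar u+(\Sigma_0-\Sigma_1)(\Sigma_0+\Sigma_1)^{-1}\delta .
\]
The last term has norm at most $C\theta\|\delta\|$. The squared Mahalanobis distance is therefore at most
\[
4w/\lambda+C\theta^2\|\delta\|^2/\tau=O_P(\varepsilon).
\]
So the average error of every rule under the prior is at least $1/2-o(1)$. A constant rule has error $1/2$, which completes the proof.
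\end{proof}

\begin{thebibliography}{99}
\bibitem[Berrendero et~al.(2018)]{BCT18} Berrendero, J.~R., A.~Cuevas, and J.~L. Torrecilla (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.} 113, 1210--1218.
\bibitem[Brailovskaya and van Handel(2024)]{BvH24} Brailovskaya, T. and R.~van Handel (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34. arXiv:2201.05142.
\bibitem[Cai and Low(2011)]{CL11} Cai, T.~T. and M.~G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Cai and Yuan(2011)]{CY11} Cai, T.~T. and M.~Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.
\bibitem[Chen and Jiang(2016)]{CJ16} Chen, L.-H. and C.-R. Jiang (2016). Sensible functional linear discriminant analysis. arXiv:1606.03844.
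\bibitem[Dai et~al.(2017)]{DMY17} Dai, X., H.-G. M\"uller, and F.~Yao (2017). Optimal Bayes classifiers for functional data and density ratios. \emph{Biometrika} 104, 545--560.
\bibitem[Delaigle and Hall(2012)]{DH12} Delaigle, A. and P.~Hall (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 267--286.
\bibitem[Demanet and Townsend(2019)]{DT19} Demanet, L. and A.~Townsend (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\bibitem[Jiao and Han(2020)]{JH20} Jiao, J. and Y.~Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 4392--4418.
\bibitem[Koltchinskii(2022)]{K22} Koltchinskii, V. (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv preprint.
\bibitem[Kong and Valiant(2018)]{KV18} Kong, W. and G.~Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
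\bibitem[Lepski et~al.(1999)]{LNS99} Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Orlitsky et~al.(2016)]{OSW16} Orlitsky, A., A.~T. Suresh, and Y.~Wu (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
\bibitem[Schucany et~al.(1971)]{SGO71} Schucany, W.~R., H.~L. Gray, and D.~B. Owen (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.
\bibitem[Verzelen and Gassiat(2018)]{VG18} Verzelen, N. and E.~Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.
\bibitem[Wakayama and Imaizumi(2021)]{WI21} Wakayama, T. and M.~Imaizumi (2021). Fast convergence on perfect classification for functional data. arXiv:2104.02978.
\bibitem[Wang et~al.(2021)]{WSCL21} Wang, S., Z.~Shang, G.~Cao, and J.~S. Liu (2021). Optimal classification for functional data. arXiv:2103.00569.
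\bibitem[Yan and Yao(2026a)]{YY26a} Yan, S. and F.~Yao (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\bibitem[Yan and Yao(2026b)]{YY26b} Yan, S. and F.~Yao (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\bibitem[Yao et~al.(2005)]{YMW05} Yao, F., H.-G. M\"uller, and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.} 100, 577--590.
\end{thebibliography}
\end{document}
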